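\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newcommand{\ii}{\mathcal{I}}
\newcommand{\dd}{\mathcal{D}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\torus}{\mathbb{T}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title{The critical precision of synchronous deautoconvolution\\ for discrete-time positive signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many correct digits are needed for synchronous deautoconvolution, the problem of fitting data $y_0,\ldots,y_n$ in $\ii$-divergence by the initial segment of $x*x$ with $x\geq0$. For data of total mass one with entries at least $e^{-h}$, $h\leq n$, the critical number is $\Lambda=\sqrt{nh}$. We prove a H\"older stability estimate with constant $e^{O(\Lambda)}$ and show that the order $\Lambda$ is optimal. We give a polynomial time algorithm that approximates the global minimum within a factor $e^{O(\Lambda)}$, and prove that achieving the factor $\exp(\Lambda n^{-\rho})$ is NP-hard for every $\rho>0$. The transition is abrupt. Even when the minimum is known to be below $\exp(-\Lambda n^{-\rho})$, no polynomial time algorithm improves by a fixed amount on the value $\log2$, which a closed formula guarantees for all data, unless 3SAT with $N$ clauses can be solved in time $\exp(N^{1/2+o(1)})$.

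\medskip\noindent
{\small\textsl{AMS subject classification:} 93B30, 94A17, 68Q17}
\end{abstract}

\section{Introduction}

This paper concerns the precision required by the inverse problem of positive autoconvolution. One observes nonnegative numbers $y_0,\ldots,y_n$ and looks for a nonnegative signal $x$ such that $(x*x)_i=\sum_jx_jx_{i-j}$ is close to $y_i$ for $i\leq n$. Finesso and Spreij distinguish two versions. In the half support version \cite{fs1} the signal vanishes beyond $n/2$, so that all of $x*x$ is observed. In the \emph{synchronous} version \cite{fs2}, treated here, $x$ is as long as $y$ and the second half of $x*x$ is never seen. For both they measure the misfit by the $\ii$-divergence and derive an alternating minimization algorithm whose limit points are Kuhn-Tucker points. This leaves open how the value reached compares with the global minimum, and some runs reported in \cite{fs2} miss the true signal although the data are exact. Exact data can be inverted by a triangular recursion, but that recursion may lose a number of digits proportional to $n$. We ask at which noise level the signal becomes identifiable, and which global guarantee an efficient algorithm of any kind can offer.

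Uniqueness and ill-posedness of the corresponding equation on an interval were studied by Gorenflo and Hofmann \cite{gh}. Fourier methods for its inversion appear in \cite{martinez}, and an earlier iteration based on the $\ii$-divergence is that of Choi and Lanterman \cite{cl}. On the computational side, Bausch and Cubitt \cite{bc} show that exact divisibility of a finite distribution can be decided in polynomial time. Their weak membership version allows the answer `no' whenever some nondivisible law is nearby, and so does not require an estimate of the distance to the autoconvolutions. Abboud, Fischer, Safier and Wallheimer \cite{afsw} prove that recognizing a sumset $A+A$ is NP-complete. There only the support of the autoconvolution is prescribed, whereas our reduction has to prescribe its values to many digits. We know of no earlier approximation guarantee for the problem of \cite{fs2}.

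We obtain three results. Normalize the data to total mass one, let all entries be at least $e^{-h}$, and put $\Lambda=\sqrt{nh}$. For signals with entries in $[1,10]$, as in the experiments of \cite{fs2}, $\Lambda$ is of order $\sqrt{n\log n}$. First, an error $\delta$ in the data changes $x_j$ by at most $e^{O(\Lambda)}\delta^{1-j/(n+1)}$, while an error $e^{-c\Lambda}$ can hide a displacement of half of the mass of the signal (Theorem~\ref{thm:stab} and Proposition~\ref{prop:sharp}). Second, a polynomial time algorithm approximates the global minimum within the factor $e^{O(\Lambda)}$ (Theorem~\ref{thm:algo}). Third, the exponent $\Lambda$ cannot be lowered by any power of $n$ unless $\mathrm P=\mathrm{NP}$. Under a stronger hypothesis on 3SAT, data with $\Lambda n^{-\rho}$ correct digits do not even allow an efficient algorithm to improve on a trivial formula (Theorem~\ref{thm:hard}). The last two theorems together are our main result.

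Several ingredients have precedents. Lemma~\ref{lemma:minmod} is a minimum modulus estimate of classical type, see \cite{levin}. Computing coefficients by a discrete Fourier transform on a slightly contracted circle is a standard device, see \cite{lubich}. The square root law for polynomials with a zero of high order and a large constant term is studied in \cite{bek}, and Lemma~\ref{lemma:nu} adapts a construction of \v Spalek \cite{spalek} so that the coefficients become nonnegative. The reduction uses the birthday repetition of \cite{aim}, the biclique counting of \cite{manurangsi}, Sidon-type positions as in \cite{afsw}, and a three-party sharing of a product familiar from zero-knowledge proofs \cite{ikos,zkboo}.

The paper is organized as follows. Section~\ref{section:problem} states the problem and gives two examples. In Section~\ref{section:circle} the problem is moved to a circle inside the unit disc, which yields the stability estimate and its converse. Section~\ref{section:algorithm} presents and analyses the algorithm. Section~\ref{section:hard} contains the lower bounds. The reduction on which they rest is carried out in the appendix.

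\section{Problem statement and preliminaries}\label{section:problem}

Signals vanish at negative times, and finite vectors are extended by zero. We write $\|v\|=\sum_{i=0}^n|v_i|$, also when $v$ is longer, and $\|v\|_1$ for the sum over all $i$. For a set $T$ we put $v(T)=\sum_{i\in T}v_i$. The unit impulse at $0$ is $\mathbf 1_0$. The generating polynomials of $p,q,y$ are $P,Q,Y$. Logarithms are natural.

Throughout, $h$ is an integer with $1\leq h\leq n$, and
\[
\Lambda=\sqrt{nh},\qquad \eta=\sqrt{h/n},\qquad\text{so that}\quad h\leq\Lambda=n\eta=h/\eta .
\]
By homogeneity the data may be normalized, and we consider the class
\[
\dd(n,h)=\{y\in\rr^{n+1}:\ \|y\|=1,\ y_i\geq e^{-h}\text{ for all }i\}.
\]
It is nonempty only if $n+1\leq e^h$.

\begin{problem}\label{problem}
Given $y\in\dd(n,h)$, find the minimum $\ii^\star$ over $x\in\rr^{n+1}_+$ of
\[
\ii(x)=\sum_{i=0}^n\Big(y_i\log\frac{y_i}{(x*x)_i}-y_i+(x*x)_i\Big).
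\]
\end{problem}

By \cite[Propositions 2.1 and 2.2]{fs2} the minimum is attained, and every minimizer $p$ satisfies $\|p*p\|=1$. Since $\ii^\star$ may vanish and minimizers may be irrational, we use the following convention. An algorithm \emph{achieves the factor} $R$ if, given $h$, rational $y\in\dd(n,h)$ and $\eps\in(0,1)$, it returns $x\geq0$ with
\[
\ii(x)\leq R\max\{\ii^\star,\eps\}
\]
in time polynomial in the length of the input and in $\log(1/\eps)$.

\begin{lemma}\label{lemma:compare}
Let $y\in\dd(n,h)$ and $x\in\rr^{n+1}_+$.
\begin{enumerate}[label=(\roman*),nosep]
\item Every minimizer $p$ satisfies $\|y-p*p\|\leq\sqrt{2\ii^\star}$.
\item If $\|y-x*x\|\leq\delta\leq e^{-h}/2$, then $\ii(x)\leq2e^h\delta^2$.
\item If $\|y-x*x\|\leq\delta\leq1$ and $\|x\|\leq2$, then $\ii^\star\leq14\delta^{1/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Pinsker's inequality. For (ii) use $a\log(a/b)-a+b\leq(a-b)^2/b$ and $(x*x)_i\geq e^{-h}/2$. For (iii) we may assume $\delta>0$. Put $a=\delta^{1/3}$, $x'=x+a(\mathbf 1_0+y)$ and $v=x'*x'$. Then $v\geq x*x+2a^2y$ and $\|v\|\leq1+13a$, whence
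\[
\ii(x')\leq\sum_i\frac{y_i}{v_i}(y_i-v_i)_++13a\leq\frac{\delta}{2a^2}+13a\leq14a.\qedhere
\]
\end{proof}

\begin{example}\label{example:trivial}
The signal $x=\frac12(\mathbf 1_0+y)$ satisfies $x*x\geq y/2$ and $\|x*x\|\leq1$. Hence $\ii(x)\leq\log2$ for all data, although this signal merely copies $y$.
\end{example}

\begin{example}\label{example:recursion}
Exact data determine the signal through $x_0=\sqrt{y_0}$ and $2x_0x_j=y_j-\sum_{0<i<j}x_ix_{j-i}$. At $y=p*p$, the derivative of $x_j$ with respect to $y_0$ is the $j$-th Taylor coefficient of $1/(2P)$. Take $p=(\frac12,\frac32,\ldots,\frac32)$, for which $h=O(\log n)$ after normalization. Modulo $z^{n+1}$ we have $P(z)=(z+\frac12)/(1-z)$, so the derivative is of order $2^j$.

Part of this loss is unavoidable. Let $d_j=(-\frac12)^{n-j}$ and $q=p+d\geq0$. For $i\leq n$ one has $|(p*d)_i|=2^{-n-1}$ and $|(d*d)_i|\leq(n+1)2^{-n}$. Therefore
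\[
\|p*p-q*q\|\leq2(n+1)^22^{-n},\qquad |p_j-q_j|=2^{-(n-j)}.
\]
An exponentially good fit thus need not determine the last entries of the signal.
\end{example}

\section{Passing to a circle}\label{section:circle}

On a circle of radius $r<1$ the unobserved part of $p*p$ is damped by $r^{n+1}$, so $Y$ is close to $P^2$ there. This determines $P$ on the circle as long as $P$ stays away from zero. The following lemma shows that suitable circles are plentiful.

\begin{lemma}\label{lemma:minmod}
Let $F$ be a polynomial with $|F|\leq1$ on the unit disc and $|F(0)|\geq e^{-H}$. Put $\mu(\sigma)=-\log\min_{|z|=e^{-\sigma}}|F(z)|$. For every $\sigma_0\geq\eta$,
\[
\frac1\eta\int_{\sigma_0}^{\sigma_0+\eta}\mu(\sigma)\,d\sigma\leq H\Big(1+\frac6\eta\Big).
\]
\end{lemma}

\begin{proof}
Write $F=BG$, where $B$ is the Blaschke product of the zeros $\zeta_k$ in the open disc, and let $\tau_k=-\log|\zeta_k|$. Then $-\log|G|$ is nonnegative and harmonic, and $\sum_k\tau_k-\log|G(0)|\leq H$. For $|z|=e^{-\sigma}$ with $\sigma\geq\eta$, Harnack's inequality gives
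\[
-\log|G(z)|\leq-\coth(\sigma/2)\log|G(0)|\leq-(1+2/\eta)\log|G(0)|.
\]
On the same circle, a Blaschke factor with parameter $\tau$ has modulus at least $|e^{-\sigma}-e^{-\tau}|/(1-e^{-\sigma-\tau})$. Since $(1-e^{-v})/v$ decreases, minus the logarithm of this bound is
\[
\min\{\sigma,\tau\}+\log\frac{1-e^{-\sigma-\tau}}{1-e^{-|\sigma-\tau|}}\leq\tau+\log\Big(1+\frac{2\tau}{|\sigma-\tau|}\Big).
\]
If $\tau\leq\eta/2$, the last logarithm is at most $4\tau/\eta$. If $\tau>\eta/2$, then by $\log(1+v)\leq\sqrt v$ its average over an interval of length $\eta$ is at most
\[
\frac2\eta\int_0^{\eta/2}\sqrt{2\tau/v}\,dv=4\sqrt{\tau/\eta}\leq6\tau/\eta.
\]
Adding the contributions proves the lemma.
\end{proof}

\begin{theorem}\label{thm:stab}
Let $p,q\in\rr^{n+1}_+$ satisfy $\|p*p\|,\|q*q\|\leq2$ and $p_0^2,q_0^2\geq e^{-h}/2$. If $\|p*p-q*q\|\leq\delta$, then
\[
|p_j-q_j|\leq e^{25\Lambda}\,\delta^{1-j/(n+1)},\qquad j=0,\ldots,n.
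\]
\end{theorem}

\begin{proof}
Nonnegativity gives $p_0\|p\|\leq\|p*p\|$, so $\|p\|^2\leq8e^h$, and likewise for $q$. We may assume $\delta>0$. If $\delta\geq e^{-2\Lambda}$, these bounds already imply the assertion. Otherwise $\sigma_0=\log(1/\delta)/(n+1)\geq\eta$. Lemma~\ref{lemma:minmod} applies to $F=(P+Q)/(6e^{h/2})$ with $H=3h$. It provides $\sigma\in[\sigma_0,\sigma_0+\eta]$ such that $|P+Q|\geq6e^{-21\Lambda}$ on $|z|=e^{-\sigma}$. On this circle
\[
|P^2-Q^2|\leq\delta+16e^he^{-\sigma(n+1)}\leq17e^h\delta,
\]
so $|P-Q|\leq3e^{22\Lambda}\delta$. Cauchy's estimate and $e^{\sigma j}\leq e^\Lambda\delta^{-j/(n+1)}$ complete the proof.
\end{proof}

Example~\ref{example:recursion} attains this bound for every $j$ up to a factor $2^{o(n)}$, so the H\"older exponent is the right one. To show that the constant is also of the right order we construct signals with almost disjoint spectra, one of which starts with a large entry. They will be used again in the appendix.

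\begin{lemma}\label{lemma:nu}
For every $m\geq2$ there is a probability vector $\nu$ on $[0,m^2]$ with $\nu_0\geq e^{-4}$ whose generating polynomial has a zero of order at least $m$ at $-1$.
\end{lemma}

\begin{proof}
Let $S=\{k^2:0\leq k\leq m\}\cup\{2,3\}$ and $a_i=(m!)^2/\prod_{j\in S\setminus\{i\}}|i-j|$ for $i\in S$. The divided difference $\sum_{i\in S}\psi(i)/\prod_{j\in S\setminus\{i\}}(i-j)$ vanishes for all polynomials $\psi$ of degree less than $m$. Both the sign of the denominator and the parity of $i$ alternate along $S=\{0,1,2,3,4,9,16,\ldots\}$. Hence $\sum_i(-1)^ia_i\psi(i)=0$, which gives the required zero.

The product $\prod_{l\neq k}|k^2-l^2|$ over $0\leq l\leq m$ equals $(m!)^2$ for $k=0$. For $k\geq1$ it equals $(m+k)!(m-k)!/2\geq(m!)^2/2$. Thus $a_0=1/6$ and
\[
\sum_{k\geq1}a_{k^2}\leq\sum_{k\geq1}\frac2{|k^2-2||k^2-3|}\leq\frac52.
\]
For $i=2,3$, the product formula for the sine gives
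\[
\frac1{a_i}=i\prod_{l=1}^m\Big|1-\frac i{l^2}\Big|\geq\frac{\sqrt i\,|\sin\pi\sqrt i|}{\pi}\geq\frac25.
\]
So $\sum_ia_i\leq8$, and the normalized vector has $\nu_0\geq1/48\geq e^{-4}$.
\end{proof}

\begin{lemma}\label{lemma:window}
Let $\kappa,g\geq1$ and $m\geq2$ be integers, and put $M=2^\kappa$, $s=gm$, $L=24gMm^2$. There are probability vectors $w,f$ on $[0,L)$ such that $f_0\geq e^{-4g\kappa}$, $w$ is equidistributed modulo $M$, and the modulations $w^{(k)}_j=w_je^{2\pi\mathrm ijk/M}$ satisfy
\begin{align*}
\|w^{(k)}*w^{(k')}\|_1&\leq2Le^{-s}&&\text{if }k\not\equiv k'\pmod M,\\
\|f*w^{(k)}\|_1&\leq2Le^{-s}&&\text{if }k\not\equiv0\pmod M.
\end{align*}
\end{lemma}

\begin{proof}
Put $\ell=24Mm$ and let $w$ be the $s$-fold convolution of the uniform law on $\{0,\ldots,\ell-1\}$. It is equidistributed because $M$ divides $\ell$. Let $f$ have generating polynomial $\prod_{i=0}^{\kappa-1}\nu(z^{2^i})^g$, where $\nu(z)$ is that of Lemma~\ref{lemma:nu}. It has degree $d\leq gMm^2$, constant term at least $e^{-4g\kappa}$, and a zero of order at least $s$ at every $M$-th root of unity other than $1$.

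Consider a frequency in $\rr/\zz$ at distance $v$ from $k/M$. There the Fourier transform of $w^{(k)}$ has modulus at most $\min\{1,(2\ell v)^{-s}\}$. Every frequency is at distance at least $1/(2M)$ from $k/M$ or from $k'/M$, so the transform of $w^{(k)}*w^{(k')}$ is bounded by $(M/\ell)^s\leq e^{-s}$. For $k\not\equiv0$, Taylor's formula bounds the transform of $f$ by $(2\pi dv)^s/s!$. Hence that of $f*w^{(k)}$ is bounded by
\[
\frac{(\pi d/\ell)^s}{s!}\leq\Big(\frac{e\pi d}{\ell s}\Big)^s\leq\Big(\frac{e\pi}{24}\Big)^s\leq e^{-s}.
\]
Both convolutions have fewer than $2L$ entries, each bounded by the supremum of the transform.
\end{proof}

\begin{proposition}\label{prop:sharp}
There is $c>0$ such that for $1/c\leq h\leq n$ there are probability vectors $p,q$ on $[0,n/2]$ with $p_0^2,q_0^2\geq e^{-h}$ and
\[
\|p-q\|=1,\qquad\|p*p-q*q\|\leq e^{-c\Lambda}.
\]
\end{proposition}

\begin{proof}
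Apply Lemma~\ref{lemma:window} with $M=2$, $g=\lfloor h/400\rfloor$ and $m=\lfloor\sqrt{n/(96g)}\rfloor$. Then $m\geq2$, $L\leq n/2$, and $s$ is at least a constant multiple of $\Lambda$. Let $p,q=\frac12(f+w\pm w^{(1)})$. These are probability vectors with first entry at least $e^{-4g}/2$, and $p-q=w^{(1)}$. Finally, $p*p-q*q=w^{(1)}*(f+w)$ has norm at most $2ne^{-s}$. The factor $2n$ is absorbed because $\Lambda\geq\sqrt n$ and $n$ is large.
\end{proof}

\section{The algorithm}\label{section:algorithm}

The algorithm takes the square root of $Y$ along a circle and transforms back. This gives an estimate $\tilde x$ with error bars that grow geometrically in $j$. The estimate may be negative and is useless near $j=n$. However, in a product of two errors that contributes to an observed time $i\leq n$, a large error always meets a small one. The problem can therefore be linearized at $\tilde x$.

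\begin{algorithm}\label{algo}
The input is $y\in\dd(n,h)$ and a level $0<\delta\leq e^{-72\Lambda}$. Put
\[
J=1000n^3,\qquad\sigma_0=\frac{\log(1/\delta)}{n+1},\qquad\Delta_j=e^{33\Lambda}\delta^{1-j/(n+1)}.
\]
For each $\sigma=\sigma_0+l\eta/J$, $l=0,\ldots,J$, do the following.
\begin{enumerate}
\item Evaluate $Y$ at the points $z_k=e^{-\sigma+2\pi\mathrm ik/J}$, $0\leq k<J$.
\item Let $S_0$ be the positive square root of $Y(z_0)$. For $k\geq1$, let $S_k$ be a square root of $Y(z_k)$ nearest to $S_{k-1}$.
\item Put $\tilde x_j=\operatorname{Re}\frac1J\sum_kS_kz_k^{-j}$ for $j=0,\ldots,n$.
\item By linear programming, look for $x\in\rr^{n+1}_+$ with
\begin{equation}\label{eq:lp}
|x_j-\tilde x_j|\leq\Delta_j\ \text{ for all }j,\qquad\|y-2\tilde x*x+\tilde x*\tilde x\|\leq\delta+\|\Delta*\Delta\|.
\end{equation}
If there is one, record it as a candidate.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:properties}
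Algorithm~\ref{algo} has the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item Every candidate satisfies $\|y-x*x\|\leq e^{70\Lambda}\delta$ and $\ii(x)\leq e^{142\Lambda}\delta^2$.
\item If some $p\in\rr^{n+1}_+$ has $\|p*p\|=1$ and $\|y-p*p\|\leq\delta$, then at least one candidate is found.
\item For every such $p$, every candidate satisfies $|x_j-p_j|\leq e^{96\Lambda}\delta^{1-j/(n+1)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $i+j\leq n$ we have $\Delta_i\Delta_j\leq e^{66\Lambda}\delta$. Since $n+1\leq e^\Lambda$, it follows that $\|\Delta*\Delta\|\leq e^{68\Lambda}\delta$. The identity
\begin{equation}\label{eq:lin}
x*x=2\tilde x*x-\tilde x*\tilde x+(x-\tilde x)*(x-\tilde x)
\end{equation}
and \eqref{eq:lp} give $\|y-x*x\|\leq\delta+2\|\Delta*\Delta\|\leq e^{70\Lambda}\delta\leq e^{-h}/2$. Now use Lemma~\ref{lemma:compare}(ii).

(ii) We first select the circle. We have $p_0^2\geq e^{-h}/2$ and $1\leq\|p\|\leq1/p_0$. Thus Lemma~\ref{lemma:minmod} applies to $P/\|p\|$ with $H=2h$, and the average of $\mu\geq0$ is at most $14\Lambda$. The $\sigma\in[\sigma_0,\sigma_0+\eta]$ with $\mu(\sigma)\leq28\Lambda$ therefore have measure at least $\eta/2$. Those within $\eta/(8n)$ of $-\log|\zeta|$ for some zero $\zeta$ of $P$ have measure at most $\eta/4$. Choose $\sigma^*$ in the first set and outside the second. For $|z|=e^{-\sigma}$ with $|\sigma-\sigma^*|\leq\eta/(16n)$,
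\[
\Big|\frac{zP'(z)}{P(z)}\Big|\leq\sum_\zeta\frac1{\big|1-|\zeta/z|\big|}\leq\frac{32n^2}{\eta}.
\]
Let $\sigma$ be the grid value nearest to $\sigma^*$. Integrating this bound in the radial and in the angular direction, and using $\eta\geq n^{-1/2}$, we obtain
\begin{equation}\label{eq:good}
|P(z_k)|\geq e^{-29\Lambda},\qquad\Big|\arg\frac{P(z_k)}{P(z_{k-1})}\Big|\leq\frac14.
\end{equation}

On this circle $|Y-P^2|\leq\delta+\|p\|^2e^{-\sigma(n+1)}\leq3e^h\delta$. Hence $Y(z_k)=P(z_k)^2(1+\epsilon_k)$ with $|\epsilon_k|\leq3e^h\delta/|P(z_k)|^2\leq1/10$. Consider the numbers $P(z_k)\sqrt{1+\epsilon_k}$, with the principal root. The first is positive, and by \eqref{eq:good} consecutive ones form an acute angle. They are therefore the $S_k$ of step 2, and
\[
|S_k-P(z_k)|\leq|P(z_k)\epsilon_k|\leq3e^{30\Lambda}\delta.
\]
As $J>n$, we have $p_j=\frac1J\sum_kP(z_k)z_k^{-j}$. Consequently
\[
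|\tilde x_j-p_j|\leq3e^{30\Lambda}\delta e^{\sigma j}\leq3e^{31\Lambda}\delta^{1-j/(n+1)}\leq\Delta_j/2.
\]
By \eqref{eq:lin}, $x=p$ satisfies \eqref{eq:lp}.

(iii) By (i), Theorem~\ref{thm:stab} applies to $x$ and $p$, with $e^{71\Lambda}\delta$ in place of $\delta$.
\end{proof}

\begin{theorem}\label{thm:algo}
There is a deterministic algorithm for Problem~\ref{problem} that achieves the factor $e^{150\Lambda}$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{algo} for all powers of two $\delta\in[\sqrt\eps,e^{-72\Lambda}]$. Return a candidate from the smallest level that has one. If there is none, return the signal of Example~\ref{example:trivial}.

Let $\eps'=\max\{\ii^\star,\eps\}$. If $2\sqrt{2\eps'}\leq e^{-72\Lambda}$, one of the levels lies in $[\sqrt{2\eps'},2\sqrt{2\eps'}]$. It has a candidate by Lemma~\ref{lemma:compare}(i) and Proposition~\ref{prop:properties}(ii). The output then satisfies $\ii(x)\leq8e^{142\Lambda}\eps'$. Otherwise $8e^{144\Lambda}\eps'>1$, and every possible output has $\ii(x)\leq1$.

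It remains to discuss rounding. At the circle selected above, the bounds \eqref{eq:good} and the margin $\Delta_j/2$ tolerate absolute errors of size $(\delta e^{-\Lambda})^C$ in steps 1--3, for a fixed large $C$. The $\Delta_j$ may be rounded down to the same accuracy, and Proposition~\ref{prop:properties}(i) holds for any $\tilde x$. So $O(\Lambda+\log(1/\delta))$ digits suffice, and the linear programs have polynomial size.
\end{proof}

\begin{remark}
If $\ii^\star\leq\eps\leq e^{-300\Lambda}$, the output has $\ii(x)\leq\sqrt\eps$. By Proposition~\ref{prop:properties}(iii), $O(\Lambda)$ correct digits suffice to recover the first $99\%$ of the entries of the signal with error $e^{-\Lambda}$. In Example~\ref{example:recursion} this means $O(\sqrt{n\log n})$ digits, where the recursion needs order $n$. Theorem~\ref{thm:algo} also holds for the half support problem: add the constraints $x_j=0$, $j>n/2$, to \eqref{eq:lp} and use \cite[Propositions 2.3 and 2.4]{fs1}.
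\end{remark}

\section{Hard examples}\label{section:hard}

In Proposition~\ref{prop:sharp} the sign of one narrow frequency band cannot be read from the data. With somewhat fewer digits, many such signs become invisible at once, and choosing them so that the signal is nonnegative can encode a satisfiability problem.

We use Dinur's PCP theorem \cite{dinur} in the following form, see also \cite[Theorem 6]{manurangsi}. There are a constant $\delta_0>0$ and a polynomial time map that turns a 3-CNF formula with $N_0$ clauses into one with $N\leq N_0(\log N_0)^{O(1)}$ clauses, in which each variable occurs a bounded number of times. Satisfiable formulas remain satisfiable. Unsatisfiable ones become \emph{far}, which means that every assignment violates at least $\delta_0N$ clauses. By padding we may assume that $N$ is large and that each clause has three distinct variables. Only such formulas are considered below.

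\begin{proposition}\label{prop:reduction}
There are constants $0<c<1<C$, and for each integer $D\geq2$ a constant $A\geq1$, with the following property. Given a formula with $N$ clauses and integers
\[
C\log N\leq t\leq N,\qquad n\geq2^{At},\qquad3\log n\leq h\leq n,
\]
one can compute rational data $y\in\dd(n,h)$ in time polynomial in $n$ such that, with $\lambda=t^2/N$,
\begin{enumerate}[label=(\alph*)]
\item if the formula is satisfiable, then $\ii^\star\leq\exp(-2^{-At}\Lambda)$;
\item if the formula is far, then for every $x\in\rr^{n+1}_+$ with $\|x*x\|=1$ there is a set $T\subset[0,n]$ with
\[
y(T)\geq1-\frac{C\lambda}D-e^{-ct},\qquad(x*x)(T)\leq\frac1{2-e^{-c\lambda}}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $h=h(n)$ be computable in polynomial time, with $3\log n\leq h\leq n$ for large $n$, and consider data in $\dd(n,h)$. Fix $\rho\in(0,\frac12)$ and $\eps_0\in(0,\log2)$.
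\begin{enumerate}[label=(\roman*)]
\item It is NP-hard to distinguish $\ii^\star\leq\exp(-\Lambda n^{-\rho})$ from $\ii^\star\geq n^{-\rho}$. Consequently no algorithm achieves the factor $\exp(\Lambda n^{-\rho})$ unless $\mathrm P=\mathrm{NP}$.
\item If a polynomial time algorithm distinguishes $\ii^\star\leq\exp(-\Lambda n^{-\rho})$ from $\ii^\star\geq\log2-\eps_0$, then 3SAT with $N$ clauses can be decided in time $\exp(\sqrt N(\log N)^{O(1)})$.
\item If for every $a$ some algorithm achieves the factor $\exp(\Lambda/(\log n)^a)$, then for every $b>0$ 3SAT can be decided in time $\exp(O(N^b))$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a far formula apply (b) to a minimizer $x$, and put $u=1-y(T)$ and $v=1-(x*x)(T)$. By the log sum inequality,
\begin{equation}\label{eq:binary}
\ii^\star\geq u\log\frac uv+(1-u)\log\frac{1-u}{1-v}\geq u\log\frac uv-u+v.
\end{equation}

(i) Take $t=\lceil C'\log N\rceil$, with $C'\geq C$ so large that $e^{-ct}\leq N^{-2}$, and $n=2^{\lceil At/\rho\rceil}$. For large $N$ we have $\lambda\leq1$, hence $v\geq c\lambda/4$. With $D$ a large constant, $u\leq v/4$. Then \eqref{eq:binary} gives $\ii^\star\geq v/3\geq1/N\geq n^{-\rho}$. The satisfiable case is (a), and $n$ is polynomial in $N$. For the second assertion use the first with $\rho/2$ in place of $\rho$, and run the algorithm with $\eps=\exp(-\Lambda n^{-\rho/2})$. In the satisfiable case it returns $\ii(x)\leq\sqrt\eps$, which is far below $n^{-\rho/2}$.

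(ii) Take $t=\lceil\sqrt{\lambda_0N}\rceil$ and $n=2^{\lceil At/\rho\rceil}=2^{O(\sqrt N)}$. By \eqref{eq:binary},
\[
\ii^\star\geq(1-u)\log(2-e^{-c\lambda_0})+u\log u+(1-u)\log(1-u).
\]
This exceeds $\log2-\eps_0$ for large $N$ if first $\lambda_0$ and then $D$ are chosen as large constants.

(iii) Take $t$ and $D$ as in (i), and $n=2^{\lceil N^{b/2}\rceil}$. Then $2^{At}\leq(\log n)^{a-1}$ for a suitable constant $a$. With $\eps=\exp(-\Lambda/(\log n)^{a-1})$ the algorithm returns $\ii(x)\leq\sqrt\eps<1/(2N)$ in the satisfiable case, whereas $\ii^\star\geq1/N$ in the far case.
\end{proof}

\begin{remark}
By Example~\ref{example:trivial}, $\log2$ in (ii) is best possible. The conclusions of (ii) and (iii) contradict the Almost-Exponential Time Hypothesis of \cite{manurangsi}, which excludes time $2^{N^{1-b}}$ for every $b>0$. We do not use the Exponential Time Hypothesis itself, which is reported there to have been refuted.
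\end{remark}

\section{Conclusion}

One quantity, $\sqrt{nh}$, governs both the stability and the approximability of synchronous positive deautoconvolution. For stability it is the critical number of digits up to a constant factor, unconditionally. For polynomial time approximation it is the logarithm of the best factor, up to $n^{o(1)}$ if $\mathrm P\neq\mathrm{NP}$, and up to a power of $\log n$ if 3SAT requires time $\exp(N^b)$ for some $b>0$. We have not removed this last gap, nor optimized the constants. All lower bounds concern the worst case.

\begin{appendices}

\section{Proof of Proposition~\ref{prop:reduction}}\label{app}

We associate a nonnegative signal with every satisfying assignment, in such a way that all these signals have almost the same autoconvolution. That autoconvolution can then be computed without knowing an assignment. Constants depend only on those of the PCP theorem, unless $D$ is mentioned. We write $\torus=\rr/\zz$, denote by $|\cdot|_\torus$ the distance to $0$, and fix $\tau=1/60$.

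\subsection{Gates, items and tests}

Replace each clause $l_1\vee l_2\vee l_3$ by the three Boolean equations
\[
\bar l_1\bar l_2=z,\qquad z\bar l_3=z',\qquad\bar zz''=z',
\]
with new variables $z,z',z''$. The last two force $z'=0$, so the equations are solvable exactly when the clause holds. We call them \emph{gates}. Any two gates have a common solution, because any two clauses do. An occurrence of a variable in a gate is a \emph{wire}. A gate has two input wires $a,b$ and an output wire $c$, on three distinct variables.

Let $\Omega$ be a set of coordinates, one for each variable and two for each wire. Denote the unit vector in $\zz^\Omega$ of a variable $v$ by $e_v$. For a wire $a$ on $v$, let $a_1,a_2$ be its two unit vectors and $a_3=e_v-a_1-a_2$. We call $a_1,a_2,a_3$ the \emph{shares} of $a$, with indices modulo $3$.

Suppose a bit is attached to each of the nine shares of a gate. Flip the bit of the third share of each negated wire, and call the results $\alpha_i,\beta_i,\gamma_i$. The bits attached to $a_i,a_{i+1},b_i,b_{i+1},c_i$ are \emph{admissible} if
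\begin{equation}\label{eq:share}
\gamma_i=\alpha_i\beta_i+\alpha_i\beta_{i+1}+\alpha_{i+1}\beta_i\pmod2.
\end{equation}
Summing \eqref{eq:share} over $i$ gives $\sum\gamma_i=(\sum\alpha_i)(\sum\beta_i)$. So if the bits are admissible for all three $i$, the gate is satisfied by giving each variable the sum of the three bits attached to its wire.

There are four kinds of \emph{items}. Each has linearly independent \emph{generators} in $\zz^\Omega$, and \emph{lists} its generators and possibly some further vectors.
\begin{itemize}
\item The \emph{prover} of a gate is generated by the nine unit vectors of its variables and wires. It also lists $a_3,b_3,c_3$.
\item A gate has three \emph{gate checkers}, the $i$-th generated by $a_i,a_{i+1},b_i,b_{i+1},c_i$.
\item Two wires $a\neq a'$ on the same variable have three \emph{link checkers}. The $i$-th is generated by $a_i,a_i'$ and also lists $a_i-a_i'$.
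\item The same two wires have a \emph{difference checker}, generated by $a_1-a_1'$ and $a_2-a_2'$. It also lists $a_3-a_3'$, which is minus their sum.
\end{itemize}
Every listed vector is a signed sum of at most three generators, and every item involves at most nine coordinates. Two items \emph{overlap} if they involve a common coordinate. The number $N_1$ of items satisfies $N\leq N_1=O(N)$, and each item overlaps $O(1)$ others.

A point $\theta\in\torus^\Omega$ \emph{passes the test} of two items, possibly equal, if the following conditions hold.
\begin{enumerate}[label=(T\arabic*)]
\item If both are checkers, then $|\varphi\cdot\theta|_\torus\leq\tau$ for every $\varphi$ listed by both.
\item If both are provers, then $|e_v\cdot\theta|_\torus\leq\tau$ for every common variable $v$.
\item If they are the prover and a gate checker of the same gate, then there are admissible bits $\xi_\varphi$ with $|\varphi\cdot\theta-\xi_\varphi/2|_\torus\leq\tau$ for the five generators $\varphi$ of the checker.
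\end{enumerate}

\begin{lemma}\label{lemma:decode}
There is $\delta_1>0$ such that the following holds for a far formula. Let $\mathcal A,\mathcal A'$ be sets of items, with points $\theta^\iota$ for $\iota\in\mathcal A$ and $\tilde\theta^{\iota'}$ for $\iota'\in\mathcal A'$. If every $\theta^\iota+\tilde\theta^{\iota'}$ passes the test of $\iota,\iota'$, then $\mathcal A$ or $\mathcal A'$ omits at least $\delta_1N$ items.
\end{lemma}

\begin{proof}
Only items in $\mathcal A\cap\mathcal A'$ are used. We write $X\approx_kX'$ for $|X-X'|_\torus\leq k\tau$. Consider a gate whose prover $G$ and gate checkers are all available. For each of its shares $\varphi$ choose a gate checker $\iota_0$ that lists it, and put $\zeta(\varphi)=\varphi\cdot\tilde\theta^{\iota_0}$. By (T1), every available checker $\iota$ listing $\varphi$ satisfies
\begin{equation}\label{eq:pin}
\varphi\cdot\theta^\iota\approx_1-\zeta(\varphi),\qquad\varphi\cdot\tilde\theta^\iota\approx_1-\varphi\cdot\theta^{\iota_0}\approx_1\zeta(\varphi).
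\end{equation}
Hence (T3) yields, for each gate checker, admissible bits with $\varphi\cdot\theta^G+\zeta(\varphi)\approx_3\xi_\varphi/2$. Since $6\tau<1/2$, the bit $\xi_\varphi$ does not depend on the checker. The values $\mathrm{val}(a)=\sum_i\xi_{a_i}\bmod2$ of the three wires therefore satisfy the gate. With $Z(a)=\sum_i\zeta(a_i)$, a wire $a$ on $v$ has
\begin{equation}\label{eq:val}
e_v\cdot\theta^G+Z(a)\approx_9\mathrm{val}(a)/2.
\end{equation}

Call $v$ \emph{complete} if the provers and gate checkers of all its gates, and the link and difference checkers of all its wires, are available. Let $a,a'$ be two wires on a complete $v$, with provers $G,G'$ and difference checker $\iota$. By \eqref{eq:pin} for the $i$-th link checker, and (T1) between that checker and $\iota$,
\[
(a_i-a_i')\cdot\tilde\theta^\iota\approx_3\zeta(a_i)-\zeta(a_i').
\]
The left sides add up to zero, so $Z(a)\approx_9Z(a')$. By (T2), $e_v\cdot\theta^G\approx_1-e_v\cdot\tilde\theta^G\approx_1e_v\cdot\theta^{G'}$. With \eqref{eq:val} this gives $\mathrm{val}(a)/2\approx_{29}\mathrm{val}(a')/2$. As $29\tau<1/2$, the two values agree.

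We obtain an assignment that satisfies every gate with three complete variables. A missing item makes at most three variables incomplete, and so affects $O(1)$ clauses. Since at least $\delta_0N$ clauses are violated, the lemma follows.
\end{proof}

Next we attach a probability density on $\torus^\Omega$ to each item. Let
\[
K(X)=\sum_{|k|<D}(1-|k|/D)e^{2\pi\mathrm ikX}\geq0
\]
be the Fej\'er kernel. For a checker put $F_\iota(\theta)=\prod_\varphi K(\varphi\cdot\theta)$, the product running over its generators. For a prover, take an assignment satisfying its gate. Choose $\alpha_1,\alpha_2,\beta_1,\beta_2$ as independent uniform bits, choose $\alpha_3,\beta_3$ so that $\sum\alpha_i$ and $\sum\beta_i$ are the values of the input literals, and define the $\gamma_i$ by \eqref{eq:share}. Let $\xi\in\{0,1\}^9$ carry the values of the variables on their coordinates, and $\alpha_i,\beta_i,\gamma_i$, $i=1,2$, on the wire coordinates. The bits $\varphi\cdot\xi\bmod2$ attached to the shares $\varphi$ are then admissible. Put
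\[
F_\iota(\theta)=\ee\prod_\varphi K(\varphi\cdot\theta-\varphi\cdot\xi/2),
\]
again with the product over the generators.

\begin{lemma}\label{lemma:blind}
For any two items and any $k\in\zz^\Omega$, the product of Fourier coefficients $\widehat F_\iota(k)\widehat F_{\iota'}(k)$ is the same for all assignments that satisfy the gates of the provers among $\iota,\iota'$.
\end{lemma}

\begin{proof}
For a prover, $\widehat F_\iota(k)$ vanishes unless $k$ is supported on its coordinates. It then equals $\ee(-1)^{k\cdot\xi}$ times a factor depending only on $k$. Note that, for each $i$, the quadruple $X_i=(\alpha_i,\alpha_{i+1},\beta_i,\beta_{i+1})$ is uniform whatever the assignment, and determines $\gamma_i$.

For two checkers there is nothing to prove. For two different provers, only $k$ supported on common variables matter, and both expectations are the same sign $\pm1$.

Suppose the provers coincide. Modulo $2$, the output wire contributes $0$, $\gamma_1$, $\gamma_2$ or $\gamma_1+\gamma_2$ to $k\cdot\xi$, and the last is $\gamma_3$ plus the output literal. Moreover, for every $i$, each $\alpha_l$ and $\beta_l$ is a sum of entries of $X_i$ and possibly an input literal. So, for a suitable $i$, $k\cdot\xi$ is a fixed function of $X_i$ plus a constant depending on the assignment. The assignment thus affects only the sign of the expectation, which disappears on squaring.

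Finally, take a prover and a checker. Only those $k$ matter that are integer combinations of the generators of the checker and vanish on all wire coordinates outside the gate of the prover. A combination of at most two shares of a wire that vanishes on both coordinates of that wire is zero. Also, two wires on one variable lie in different gates. Hence $k=0$ for a difference checker and for a gate checker of another gate, and $k$ is a multiple of one share of the gate for a link checker. In all cases $k$ is a combination of the generators of one gate checker of the gate. Then $k\cdot\xi\bmod2$ is a fixed function of some $X_i$.
\end{proof}

\subsection{Packets}

Call two distinct items \emph{close} if they overlap a common item.

\begin{lemma}\label{lemma:packets}
In time $2^{O(t)}$ one can construct a list of $V$ sets of items, called \emph{packets}, with $2^t\leq V\leq2^{O(t)}$, such that
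\begin{enumerate}[label=(\roman*),nosep]
\item a packet has at most $t$ items, no two of them close;
\item each item belongs to at most a fraction $t/N$ of the packets;
\item each set of at least $\delta_1N$ items is disjoint from at most a fraction $e^{-c_1t}$ of the packets, for a constant $c_1>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Arrange the items in $t$ rows of length $r=\lceil N_1/t\rceil$, leaving blanks if necessary. Take an explicit regular multigraph of constant degree on $r$ vertices whose nontrivial normalized eigenvalues have modulus at most $1/2$. Such graphs are obtained from the expanders in \cite[Lemma 2.1]{dinur} by adding loops and taking a power. A walk visiting $t$ vertices selects one entry in each row. Mark any subset of the rows, and retain a selected item if its row is marked and no selected item close to it has a marked row. Each pair of a walk and a marking defines one packet. The size of the list and properties (i) and (ii) are clear.

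For (iii) we use \cite[Theorem 1]{healy}. For a stationary walk $v_1,\ldots,v_t$ on such a graph and functions $\psi_i$ with values in $[0,1]$, the sum $\sum\psi_i(v_i)$ deviates from its mean by $\epsilon t$ or more with probability at most $2e^{-\epsilon^2t/8}$. The expected number of selected items from the given set is at least $\delta_1N/r$, a constant multiple of $t$. So, except with probability exponentially small in $t$, at least half that number is selected. Whether a selected item is retained depends on $O(1)$ marks, and each mark affects $O(1)$ selected items. A constant fraction of the selected items from the set therefore depend on disjoint sets of marks. These are retained independently, each with probability bounded below. As $t\geq C\log N$ is large, (iii) follows.
\end{proof}

We identify the packets with the numbers $u=1,\ldots,V$. A point passes the test of $u,u'$ if it passes the tests of all $\iota\in u$, $\iota'\in u'$. By (i), each item of one packet overlaps at most one item of the other. Hence $u\cup u'$ splits into groups of at most two items, on disjoint sets of coordinates. Working group by group, one finds an assignment that satisfies the gates of all provers in $u\cup u'$. With this assignment put
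\[
F_u=\prod_{\iota\in u}F_\iota,\qquad H_{uu'}=F_u*F_{u'},
\]
the convolution being taken on $\torus^\Omega$. The Fourier coefficients of $H_{uu'}$ factor over the groups, and an item that overlaps nothing in the other packet contributes only its constant coefficient $1$. By Lemma~\ref{lemma:blind}, \emph{the density $H_{uu'}$ does not depend on the assignment chosen}.

\subsection{The data}

Consider the nonzero $k\in\zz^\Omega$ that are supported on the coordinates of some two packets and have entries of modulus at most $18D$. There are at most $V^2(36D+1)^{18t}$ of them. Let $M=2^\kappa$ be the least power of two exceeding $18D$ times this bound. We choose $\omega\in\zz^\Omega$ with $k\cdot\omega\not\equiv0\pmod M$ for all these $k$. This can be done one coordinate at a time, since each $k$ excludes at most $18D$ residues at the last coordinate of its support. Put
\[
\theta(j)=j\omega/M\in\torus^\Omega,\qquad j\in\zz.
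\]
The frequencies of $F_u$ have entries of modulus at most $9D$, also after adding or subtracting one generator. Distinct frequencies of $F_u$ and $F_{u'}$ therefore give distinct residues $k\cdot\omega$.

The packets are placed at the positions
\[
\pi_u=3(uB^3+u^2B^2+u^3B+u^4),\qquad B=5V^4.
\]
A sum of four positions determines the first four power sums of the packet numbers, and hence the four packets with multiplicity. In particular a sum of two positions determines the unordered pair. Set
\[
W=96M(2\pi_V+1),\qquad g=\Big\lceil\frac h{8W}\Big\rceil,\qquad m=\Big\lfloor\sqrt{\frac n{gW}}\Big\rfloor.
\]
For fixed $D$ we have $W=2^{O(t)}$, and we choose $A$ so that $2^{At}\geq W^{100}$. Then $m\geq2$. Let $w,f,s,L$ be given by Lemma~\ref{lemma:window}. They satisfy
\begin{equation}\label{eq:sizes}
2L(2\pi_V+1)\leq\frac n2,\qquad s\geq\frac\Lambda{6W}\geq n^{1/4}.
\end{equation}

We call $[2L\ell,2L(\ell+1))$ the $\ell$-th \emph{cell}. Let $w^u$ be $w$ shifted by $2L\pi_u$, and define
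\[
y^{uu'}_i=(w^u*w^{u'})_i\,H_{uu'}(\theta(i)),\qquad\bar y=\frac1{V^2}\sum_{u,u'}y^{uu'},\qquad\bar w=\frac1V\sum_uw^u.
\]
Since $w$ is equidistributed modulo $M$, $y^{uu'}$ is a probability vector. It is supported on cell $\pi_u+\pi_{u'}$, which lies in $[0,n/2]$. Let $\bar f$ be the convolution of $f$ with the uniform law on $\{0,\ldots,n\}$, and put
\[
y^\circ=\Big(1-\frac1V\Big)^2\bar y+\frac2V\Big(1-\frac1V\Big)\bar f*\bar w+\frac1{V^2}\bar f*\bar f.
\]
This is a probability vector with $\|y^\circ\|\geq1-2/V$. For $i\leq n$ we have $\bar f_i\geq f_0/(n+1)$. Using $8g\kappa\leq8\kappa+h/10$, $n\geq W^{100}$ and $h\geq3\log n$, we get
\[
-\log y^\circ_i\leq2\log(n+1)+2\log V+8g\kappa\leq h-1.
\]
The data $y$ are obtained by restricting $y^\circ$ to $[0,n]$, normalizing, and rounding to a rational probability vector with relative error at most $e^{-s}$ in each entry. Then $y\in\dd(n,h)$. The computation takes time polynomial in $n$, because $M,V\leq n$ and $O(n)$ digits suffice.

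\subsection{Case of a satisfiable formula}

Define all $F_u$ with one satisfying assignment, and put
\[
x^u_j=w^u_jF_u(\theta(j)),\qquad x=\Big(1-\frac1V\Big)\frac1V\sum_ux^u+\frac1V\bar f.
\]
This is a probability vector. Expanding $F_u$ writes $x^u$ as a combination of at most $M$ modulations of $w^u$, with coefficients of modulus at most one. In $x^u*x^{u'}$ the terms with equal frequencies add up to $y^{uu'}$. In $\bar f*x^u$ the term with frequency zero is $\bar f*w^u$. All other terms are bounded by Lemma~\ref{lemma:window}. Hence
\[
\|x*x-y^\circ\|_1\leq2LM^2e^{-s}.
\]
Restrict $x$ to $[0,n]$ and divide it by $\|y^\circ\|^{1/2}$. The result has norm at most $2$, and its autoconvolution is within $n^3e^{-s}$ of $y$. By Lemma~\ref{lemma:compare}(iii) and \eqref{eq:sizes},
\[
\ii^\star\leq14ne^{-s/3}\leq e^{-s/4}\leq\exp(-2^{-At}\Lambda).
\]
This proves (a).

\subsection{Case of a far formula}

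Let $T_{uu'}$ be the set of $i$ in cell $\pi_u+\pi_{u'}$ such that $\theta(i)$ passes the test of $u,u'$. The first lemma holds for every formula.

\begin{lemma}\label{lemma:pass}
One has $\bar y\big(\bigcup T_{uu'}\big)\geq1-O(\lambda/D)$.
\end{lemma}

\begin{proof}
Under $y^{uu'}$, the residue of $i$ modulo $M$ has density $H_{uu'}\circ\theta$ with respect to the uniform law. By the choice of $\omega$, this is the law of $j+j'$ for independent residues with densities $F_u\circ\theta$ and $F_{u'}\circ\theta$. The first is a mixture, over the bits of the provers, of the densities $\prod_\varphi K(\varphi\cdot\theta(j)-\xi_\varphi/2)$. Here $\varphi$ runs over the generators in $u$, and $\xi_\varphi=0$ for checkers. The generators are linearly independent, so under each of these densities
\[
\ee\cos2\pi(\varphi\cdot\theta(j)-\xi_\varphi/2)=1-1/D.
\]
By Markov's inequality, $|\varphi\cdot\theta(j)-\xi_\varphi/2|_\torus>\tau/6$ has probability $O(1/D)$. The same holds for $j'$.

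Consider overlapping items $\iota\in u$, $\iota'\in u'$. If none of their generators shows such a deviation, each listed vector is within $\tau/2$ of its ideal value, which is $0$ for a checker and $\varphi\cdot\xi/2$ for a prover. Then $\theta(j)+\theta(j')$ passes their test. Items that do not overlap impose no condition. By Lemma~\ref{lemma:packets}(ii), the average number of overlapping pairs over $u,u'$ is $O(N)(t/N)^2=O(\lambda)$.
\end{proof}

Now let the formula be far, and let $x\geq0$ have $\|x*x\|=1$. The restriction of $x$ to $[0,n/2]$ has mass in $(0,1]$ and determines $x*x$ on $[0,n/2]$, where $T$ will lie. It therefore suffices to prove (b) with $x$ replaced by the normalized restriction, a probability vector.

Let $\bar x_\ell$ be the mass of cell $\ell$. Call the cell and its points \emph{heavy} if $\bar x_\ell>V^{-1/2}$, and \emph{light} otherwise. Two cells $\ell,\ell'$ \emph{reach} the pair $\{u,u'\}$, where $u=u'$ is allowed, if
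\[
\pi_u+\pi_{u'}-\ell-\ell'\in\{0,1\}.
\]
They reach at most one pair. If $j+j'\in T_{uu'}$, the cells of $j$ and $j'$ reach $\{u,u'\}$.

Discard the pairs reached by two heavy cells, of which there are at most $V$. Discard also the pairs that two independent cells drawn from $\bar x$ reach with probability more than $e^{c_1t/2}/V^2$, of which there are at most $V^2e^{-c_1t/2}$. Let $T$ be the union of the remaining $T_{uu'}$. Each pair carries $\bar y$-mass at most $2/V^2$, and $y\geq(1-e^{-s})(1-1/V)^2\bar y$. Lemma~\ref{lemma:pass} thus gives the first inequality in (b).

For the second, put $R=\lceil C_1N/t\rceil$ with a large constant $C_1$. Draw $j_1,\ldots,j_R$ and $j_1',\ldots,j_R'$ independently from $x$. Let $E$ be the event that all these points are light and that $j_a+j_b'\in T$ for all $a,b$.

\begin{lemma}\label{lemma:biclique}
There is a constant $c_2>0$ such that $\Pr(E)\leq4^{-R}e^{-c_2tR}$.
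\end{lemma}

\begin{proof}
Suppose $E$ occurs, and let $\ell_a,\ell_b'$ be the cells of the points. Let $\mathbf m_{ab}\in\zz_+^V$ be the multiplicity vector of the pair reached by $\ell_a,\ell_b'$, and $\Pi_{ab}$ the sum of its two positions. The number $\Pi_{ab}+\Pi_{a'b'}-\Pi_{ab'}-\Pi_{a'b}$ is a multiple of $3$ of modulus at most $2$, so it is zero. By the choice of the positions,
\[
\mathbf m_{ab}+\mathbf m_{a'b'}=\mathbf m_{ab'}+\mathbf m_{a'b}.
\]
With the componentwise minimum $\mathbf v_b'=\min_a\mathbf m_{ab}$, it follows that $\mathbf m_{ab}=\mathbf v_a+\mathbf v_b'$, where $\mathbf v_a\geq0$ does not depend on $b$. All $\mathbf v_a$ have the same sum of entries, which is $0$, $1$ or $2$.

If the sum is $0$, then $\mathbf m_{ab}$ does not depend on $a$, and all $\ell_a$ are within $1$ of $\ell_1$. If it is $2$, the same holds for the $\ell_b'$. As the cells are light, these cases have total probability at most
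\begin{equation}\label{eq:deg}
2(3V^{-1/2})^{R-1}.
\end{equation}

If the sum is $1$, there are packets $u_a,u_b'$ with $j_a+j_b'\in T_{u_au_b'}$ for all $a,b$. Give each item of $\bigcup u_a$ the point $\theta(j_a)$ of a packet containing it, and likewise on the other side. By Lemma~\ref{lemma:decode}, one of the two unions omits at least $\delta_1N$ items. By Lemma~\ref{lemma:packets}(iii), at most $2^{N_1+1}e^{-c_1tR}V^{2R}$ choices of packets have this property. Given the packets, there are at most $2\pi_V+1$ choices for $\ell_1$, and then at most two for each other cell. Since no pair $\{u_a,u_a'\}$ is discarded, each such choice of cells has probability
\[
\prod_a\bar x_{\ell_a}\bar x_{\ell_a'}\leq(e^{c_1t/2}/V^2)^R.
\]
This case therefore has probability at most
\begin{equation}\label{eq:nondeg}
2^{N_1+1}(2\pi_V+1)(4e^{-c_1t/2})^R.
\end{equation}

Now $V\geq2^t$, $N_1+\log\pi_V=O(N)$, $tR\geq C_1N$ and $R\geq C_1$. For $C_1$ and $t$ large, the sum of \eqref{eq:deg} and \eqref{eq:nondeg} obeys the stated bound.
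\end{proof}

Let $z$ be the $x$-mass of the light points. Let $Q$ be the probability that two independent points are light and have their sum in $T$. If $z>0$, two applications of Jensen's inequality to the conditional law on the light points give
\[
\Pr(E)\geq z^{2R}(Q/z^2)^{R^2}.
\]
With Lemma~\ref{lemma:biclique} and $t/R\geq\lambda/(2C_1)$ we conclude, for a constant $c>0$, that
\[
Q\leq z^2(2z)^{-2/R}e^{-c_2t/R}\leq\bar z^2e^{-c\lambda},\qquad\bar z=\max\{z,\tfrac12\}.
\]
The final bound also holds for $z=0$. No sum of two heavy points lies in $T$. Hence
\[
(x*x)(T)\leq2z(1-z)+Q\leq2\bar z-(2-e^{-c\lambda})\bar z^2\leq\frac1{2-e^{-c\lambda}}.
\]
This proves (b), and with it Proposition~\ref{prop:reduction}.\qed

\end{appendices}

\end{document}
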